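# Assumptions That Agents Want to Obey: Inferring Safe (Pareto) Improvements from Self-Enforcing Outcome Correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal must decide which of several games a group of agents will play. Oesterheld and Conitzer compare games by assuming *outcome correspondences* (OCs), which restrict how the outcomes of two games go together. One game is a *safe improvement* on another if it does at least as well in every scenario that the OCs allow. Under arbitrary OCs, recognizing safe improvements is co-NP-complete. But an arbitrary OC may be one that the agents have good reason to violate.

We ask what happens if each OC is *self-enforcing*: an agent who believes that the others obey it, and has unique best replies, obeys it too. We consider finitely many explicitly given games that satisfy a generic condition on ties. Under common belief that the agents play unique best replies, safe improvements can then be recognized in polynomial time. Under any fixed number of levels of such belief, the problem is co-NP-hard. If best replies also permute the outcomes of each game, as in coordination games, common belief is not needed. It then suffices that each OC withstands beliefs over three scenarios, while two do not suffice. For self-enforcing OCs on such games, Oesterheld and Conitzer's inference rules are complete if best replies tolerate an error probability of 1/4, and this constant cannot be lowered.

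## 1 Introduction

Suppose you are about to choose a game for Alice and Bob. You cannot predict which equilibrium they will play, so you rely on assumptions about how their behavior in one game relates to their behavior in another. Now suppose that Alice hears your assumptions and believes them of Bob. Will she still behave as you assumed?

Consider the two Stag Hunts in Table 1, taken from Oesterheld and Conitzer [14]. In $\Gamma$, a player strictly prefers $H$ when she expects $H$ with probability above $7/11$. In $\Gamma'$, the threshold is $6/11$.

| $\Gamma$ | $H$ | $L$ | | $\Gamma'$ | $H$ | $L$ |
|---|---|---|---|---|---|---|
| $H$ | 8, 8 | 0, 4 | | $H$ | 9, 8 | 1, 3 |
| $L$ | 4, 0 | 7, 7 | | $L$ | 4, 1 | 7, 7 |

*Table 1: Two Stag Hunts.*

One possible assumption is that whoever plays $H$ in $\Gamma$ also plays $H$ in $\Gamma'$. If Alice believes this of Bob, her probability of $H$ is at least as high in $\Gamma'$ as in $\Gamma$. So her best replies obey the assumption. The converse assumption undermines itself. Alice may believe that Bob plays $H$ in both games with probability $0.6$ and $L$ in both otherwise. This belief respects the converse, yet she answers it by playing $H$ only in $\Gamma'$.

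The two assumptions are the same relation with the games exchanged. Only the payoffs tell them apart. We call assumptions of the first kind *self-enforcing*.

Oesterheld and Conitzer show that inferring safe improvements (SIs) is co-NP-complete. They ask whether the hardness persists for plausible assumptions, and address this by requiring that certain standard assumptions be included. They leave plausibility itself undefined. Self-enforcement is a candidate definition that uses the agents' incentives. Our question is whether it makes inference easy.

**Contributions:** All our positive results on inference concern finite sets of *tie-free* games, a class that includes all games with distinct payoffs.

In Section 3, we define self-enforcement. It covers the dominance and monotonicity assumptions of [14], and their isomorphism assumption whenever the isomorphism is unique. We also define *rational* SIs, which need only hold in scenarios compatible with common belief in the assumptions and in unique best replies.

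In Section 4, we show that rational SIs under self-enforcing assumptions can be recognized in polynomial time (Theorem 2). The idea is that best replies round a linear programming relaxation. The problem is co-NP-hard if belief in rationality stops at any fixed level, or if one adds the assumption of pure equilibrium play (Theorem 3). In contrast, mixed equilibrium play in auxiliary games adds no restrictions (Theorem 4).

In Section 5, we consider *reversible* games, in which best replies permute the outcomes. Here rational and ordinary SIs coincide under self-enforcing assumptions. Inference is already polynomial if each assumption withstands beliefs over three scenarios, but co-NP-complete with two (Theorem 5). Finally, we find the exact robustness of best replies that guarantees completeness of the rules of [14] in this setting (Theorem 6).

## 2 Preliminaries

**Games.** Let $\mathcal G$ be a finite set of finite normal-form games with the same $n$ players and explicitly listed rational payoffs. The outcome set of $\Gamma$ is $A^\Gamma=\prod_i A_i^\Gamma$. A *best reply* of player $i$ to $\mu\in\Delta(A^\Gamma)$ maximizes her expected payoff against the marginal of $\mu$ on the others' actions. Adding a *bonus*, meaning a payoff that depends only on the others' actions, changes no best replies.

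A game is *tie-free* if, for every player and every nonempty $T\subseteq A^\Gamma$, the distributions to which she has a unique best reply are dense in $\Delta(T)$. It suffices that two distinct actions with identical payoffs against all of $T$ are never best replies to a distribution on $T$, since the remaining ties lie in finitely many proper hyperplanes. In particular, *diagonal games* are tie-free. These are two-player games with positive payoffs when the actions match and zero payoffs otherwise.

**Outcome correspondences and safe improvements.** An *assignment* $v$ picks an outcome $v_\Gamma$ of every game. An *outcome correspondence* (OC) is a relation $\Phi\subseteq A^\Gamma\times A^{\Gamma'}$, and $v$ satisfies it if $(v_\Gamma,v_{\Gamma'})\in\Phi$. We are given a finite list of OCs, the *assumptions*. Let $S_0$ be the set of assignments satisfying all of them.

Given explicit preferences $\succeq$ over outcomes, $\Gamma'$ is an *SI* on $\Gamma$ if $v_{\Gamma'}\succeq v_\Gamma$ for all $v\in S_0$. It is *strict* if $\succ$ always holds, and a *safe Pareto improvement* (SPI) if $\succeq$ is the Pareto order. The three *SI problems* of [14] ask whether a given game improves on a given other game, whether some other game improves on a given one, and whether any game improves on another.

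We use the numbering of assumptions in [14]:

1. Deleting strictly dominated actions leaves the outcome unchanged.
2. Isomorphic games without dominated actions are played isomorphically.
3. A pure Nash equilibrium is played whenever one exists.
4. Let $\Gamma,\Gamma'$ be $2\times2$ games with strict equilibria $(H,H)$ and $(L,L)$, the first Pareto-better. If $\Gamma'$ has weakly higher payoffs for playing $H$ and weakly lower payoffs for playing $L$, then whoever plays $H$ in $\Gamma$ does so in $\Gamma'$.

**Inference rules.** The *rules* of [14, Lemma 1] start from the assumptions, the identity OCs and the full OCs, and apply composition, intersection and inversion. They are *complete* if, for any two games, the smallest derivable OC contains only pairs that occur in $S_0$.

A *path-consistent network* consists of nonempty relations $R_{\Gamma\Gamma'}$, one for each ordered pair of games. We require that $R_{\Gamma\Gamma}$ lies in the identity, that $R_{\Gamma'\Gamma}=R_{\Gamma\Gamma'}^{-1}$, and that every allowed pair extends compatibly to every third game. We use three standard facts:

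- The smallest derivable OCs are computable in polynomial time. Unless one is empty, they form a path-consistent network.
- A path-consistent network contained in the assumptions is contained in all derivable OCs.
- If operations on the outcome sets preserve the assumptions when applied componentwise, they preserve all derivable OCs.

## 3 Self-enforcing outcome correspondences

**Replies across games.** A *policy* of a player lists her actions in the games under consideration, so an assignment is a profile of policies. A *belief* on a set $S$ of assignments is a distribution $\beta\in\Delta(S)$. A policy is player $i$'s *reply* to $\beta$ if, in each game, it prescribes her unique best reply to the marginal of $\beta$. Let $B_i(S)$ be the set of her replies to beliefs on $S$, and put
$$B(S)=B_1(S)\times\dots\times B_n(S).$$
Different players may hold different beliefs. The operator $B$ is monotone. It also applies to an OC, viewed as a set of assignments on two games (or on two copies of one game).

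**Definition 1.** An OC $\Phi$ is *self-enforcing* if $B(\Phi)\subseteq\Phi$. It is *$s$-self-enforcing* if this holds when only beliefs supported on at most $s$ elements of $\Phi$ are used.

We disregard beliefs that leave an agent indifferent. At such a belief, incentives cannot even make her play two identical games identically. Self-enforcement can be tested in polynomial time, because membership of a pair of actions in $B_i(\Phi)$ is a system of linear inequalities, some of them strict.

**Proposition 1.** *The following OCs are self-enforcing.*

1. *Those given by Assumption 1.*
2. *The graph of any isomorphism. This covers Assumption 2 when the isomorphism is unique.*
3. *The OC "every player's action in $\Gamma'$ is at least as high as in $\Gamma$", provided that the games have the same totally ordered action sets and*
$$u'_i(b,c')-u'_i(a,c')\ \ge\ u_i(b,c)-u_i(a,c)$$
*for all $i$, all actions $b>a$ and all opposing profiles $c'\ge c$. This covers Assumption 4.*

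Self-enforcing OCs need not be of these kinds. Take two copies of $\Gamma$ from Table 1. The OC "nobody plays $H$ in both" is self-enforcing, because two disjoint events cannot both have probability above $7/11$.

**Rational safe improvements.** If the agents share the assumptions and reply to their beliefs, some satisfying assignments will never occur. Define
$$S_{k+1}=S_0\cap B(S_k),\qquad S_\infty=\bigcap_k S_k .$$
This is iterated elimination in the style of rationalizability [15, 6], with unique best replies.

**Definition 2.** $\Gamma'$ is a *rational SI* on $\Gamma$ if $v_{\Gamma'}\succeq v_\Gamma$ for all $v\in S_\infty$. Strict rational SIs and rational SPIs are defined analogously.

Every SI is a rational SI.

## 4 Complexity results under self-enforcing assumptions

The sets $S_k$ can be exponentially large. Nevertheless, their limit can be computed for any two games.

**Theorem 2.** *Let the games be tie-free and the assumptions self-enforcing. For any $\Gamma,\Gamma'$, the set $\{(v_\Gamma,v_{\Gamma'}):v\in S_\infty\}$ can be computed in polynomial time. Hence the three SI problems for (strict) rational SIs are in P.*

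Roughly, we replace beliefs on $S_0$ by families of forecasts, one per game, that are compatible with each assumption separately. These families form a polytope with a short description. Such a family need not come from any belief on $S_0$. Still, the replies to it satisfy all assumptions at once. These replies therefore form a set between $S_1$ and $S_0$, and iterating $B$ from that set also leads to $S_\infty$. The iteration can be run on the two games of interest alone.

The next result shows that several nearby problems are hard.

**Theorem 3.** *Fix $k\ge0$ and $s\ge1$. The following problems are co-NP-hard, even for two-player tie-free games of bounded size with $S_\infty\neq\emptyset$.*

1. *Deciding whether $\Gamma'$ is a rational SPI on $\Gamma$, given self-enforcing OCs together with Assumption 3.*
2. *Deciding whether $v_{\Gamma'}$ weakly Pareto-dominates $v_\Gamma$ for all $v\in S_k$, given self-enforcing OCs.*
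3. *Deciding whether $\Gamma'$ is a rational SPI on $\Gamma$, given $s$-self-enforcing OCs.*

Thus every fixed stage of the elimination is hard, although the limit is easy. The case $k=0$ says that ordinary SIs remain hard under self-enforcing assumptions in general games.

Part 1 depends on the equilibria being pure. Under the hypotheses of Theorem 2, $S_\infty$ is a product $\prod_iP_i$ of sets of policies. An *equilibrium plan* on $U\subseteq\mathcal G$ gives each player $i$ a distribution over the restrictions of $P_i$ to $U$, such that the induced mixed strategies form a Nash equilibrium in every game of $U$.

**Theorem 4.** *Let the games be tie-free and the assumptions self-enforcing. Every equilibrium plan on a nonempty $U\subseteq\mathcal G$ extends to an equilibrium plan on $\mathcal G$.*

*In particular, let $\Gamma'$ be a rational SPI on $\Gamma$. Every Nash equilibrium of $\Gamma$ that uses only actions occurring in $S_\infty$ is weakly Pareto-dominated by a Nash equilibrium of $\Gamma'$. Every such equilibrium of $\Gamma'$ weakly Pareto-dominates one of $\Gamma$.*

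So if no equilibrium action of the two games is eliminated, a rational SPI weakly improves each player's best and worst equilibrium payoff, mixed equilibria included.

## 5 Rule-based inference in reversible games

In a tie-free game, let $\rho(a)$ be the profile of best replies to the outcome $a$. Call the game *reversible* if $\rho$ permutes the outcomes. With two players, this means that every action is the best reply to some opposing action. Diagonal games, the Stag Hunt, Chicken and Rock–Paper–Scissors are reversible.

Suppose all games are tie-free and reversible, and the assumptions are 1-self-enforcing. Applying $\rho$ in every game maps $S_0$ injectively into itself, and hence onto itself. So $S_0\subseteq B(S_0)$ and $S_\infty=S_0$. The results of this section therefore concern SIs exactly as defined in [14].

### 5.1 Beliefs over three scenarios suffice

By Theorem 3.3, no bounded form of self-enforcement gives tractability in general games, unless P = NP. Reversible games behave differently.

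**Theorem 5.** *Let the games be tie-free and reversible.*

1. *Suppose the assumptions are 3-self-enforcing. A pair of outcomes $(a,b)$ of two games occurs in $S_0$ if and only if the rules derive no empty OC once $\{(a,b)\}$ is added as an assumption. Hence the three (strict) SI problems are in P.*
2. *For satisfiable 2-self-enforcing assumptions, deciding whether $\Gamma'$ is an SPI on $\Gamma$ is co-NP-complete, even with two players and at most four actions each.*

The proof interprets best replies as weighted medians, with regret as the distance. We show that such medians cannot behave like addition in an abelian group. By a theorem of Barto and Kozik, that is the only obstacle to refutation by local rules.

### 5.2 A sharp threshold for completeness

Theorem 5 reasons by contradiction. We now ask when the rules derive every SI directly. Call a tie-free game *$p$-robust* if, for every outcome $a$, the profile $\rho(a)$ consists of unique best replies to every distribution that gives $a$ probability at least $p$. For an equilibrium $a$, this is the strict form of $p$-dominance [12].

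**Theorem 6.** *If the games are tie-free, reversible and $3/4$-robust, and the assumptions are 4-self-enforcing, then the rules are complete.*

*The constant is optimal. There are four tie-free reversible games, $p$-robust for every $p>3/4$, and satisfiable self-enforcing assumptions that imply a strict SPI which the rules cannot derive.*

For example, the rules are complete for self-enforcing assumptions on diagonal games in which each player's largest diagonal payoff is less than three times her smallest.

## 6 Related work

**Safe Pareto improvements.** SPIs were introduced in [13]. Sauerberg and Oesterheld [16] characterize them under the dominance and isomorphism assumptions. Our framework is that of [14], whose tractability conditions, max-closedness and join-closedness, do not refer to payoffs. We know of no earlier work that derives tractability of SI inference from the agents' incentives.

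We do not use the claim in [14, Theorem 4] that the rules are complete under max-closedness. A remark in Appendix A.7 shows that this claim fails as stated, although its polynomial-time conclusion stands.

**Closure under best replies.** A self-enforcing OC is a variant of a curb set [5] in the game obtained by playing two games side by side. Disregarding knife-edge beliefs is in the spirit of [1]. Benisch et al. [7] compute curb sets of a single explicit game by linear programming. In our setting, the combined game has exponentially many policies. Proposition 1.3 is the usual argument from monotone comparative statics [11]. Che et al. [8] compare mixed equilibria under order-theoretic hypotheses, whereas Theorem 4 uses no order on actions.

**Constraint satisfaction.** Rounding the basic linear relaxation with symmetric operations is studied by Kun et al. [10]. Our pruning step is the singleton form of this relaxation (see [9]). Those methods decide satisfiability. Here, deciding whether a given pair occurs in a satisfying assignment is NP-hard by the proof of Theorem 3.2, so Theorem 2 also needs the passage to the limit. Theorems 5 and 6 rely on results of Barto and Kozik [3, 2] and of Barto et al. [4]. We contribute the construction of suitable operations from payoffs, the median argument, and the matching negative results.

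## A Proofs

### A.1 Proof of Proposition 1

1. A belief on the OC has the same marginal in both games. The best reply in the larger game is undominated, so it is available and optimal in the smaller game.
2. An isomorphism maps best replies to a distribution onto best replies to its image.
3. Suppose the reply to a belief on the OC is $b$ in $\Gamma$ and $a<b$ in $\Gamma'$. Take expectations in the displayed inequality. The right side is positive and the left side is negative, a contradiction.

For Assumption 4, let $h(c)$ and $h'(c)$ be a player's gain from $H$ over $L$ against $c$ in the two games. Then $h(H)>0>h(L)$ and $h'\ge h$. So $h'(c')\ge h(c)$ whenever $c'\ge c$, where $H>L$. ∎

### A.2 Proof of Theorem 2

We use two lemmas. Write $S|_U$ for the restriction of $S$ to the games in $U$.

**Lemma 7.** *Let $T$ be a nonempty set of outcomes of a tie-free game, and let $\pi$ be an affine map from a polytope $K$ onto $\Delta(T)$. The points $x$ for which a given player has a unique best reply to $\pi(x)$ form an open dense subset of $K$.*

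*Proof.* The complement is a finite union of closed sets, one for each pair of actions that could both be best replies. Suppose one of them has interior in $K$. An affine surjection between affine hulls is an open map, so the image of that set has interior in $\Delta(T)$. This contradicts tie-freeness. ∎

**Lemma 8.** *For tie-free games and nonempty $U\subseteq\mathcal G$, we have $B(S)|_U=B(S|_U)$.*

*Proof.* The inclusion $\subseteq$ follows by taking marginals. Conversely, let $\tau$ be a player's reply to a belief on $S|_U$. Lift the belief to $S$. The beliefs on $S$ with reply $\tau$ on $U$ then form a nonempty open set. By Lemma 7, applied to each game, one of them has unique best replies everywhere. Its reply extends $\tau$. Doing this for each player proves the claim. ∎

*Step 1: the relaxation.* Start with $D_\Gamma=A^\Gamma$. Let $Q$ be the polytope whose points consist of

- a distribution $\mu_\Gamma\in\Delta(D_\Gamma)$ for every game, and
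- for every assumption $\Phi$ between $\Gamma$ and $\Gamma'$, a distribution $\beta_\Phi\in\Delta(\Phi)$ with marginals $\mu_\Gamma$ and $\mu_{\Gamma'}$.

While some $a\in D_\Gamma$ admits no point of $Q$ with $\mu_\Gamma(a)=1$, delete $a$ and update $Q$. This takes polynomially many linear programs.

Each $v\in S_0$ gives a point of $Q$ consisting of point masses, so its outcomes are never deleted. If the final $Q$ is empty, then $S_0=S_\infty=\emptyset$ and we are done. Otherwise, by convexity, $Q$ projects onto every $\Delta(D_\Gamma)$. By Lemma 7, the points at which all best replies in all games are unique are dense in $Q$.

*Step 2: rounding.* Let $M_i$ be the set of policies that, at some point of $Q$, prescribe player $i$'s unique best reply to every $\mu_\Gamma$. Let $M=\prod_iM_i$. We claim that
$$B(S_0)\subseteq M\subseteq S_0.\tag{1}$$
The first inclusion holds because the marginals of a belief on $S_0$ form a point of $Q$.

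For the second, take $v\in M$ and an assumption $\Phi$ between $\Gamma$ and $\Gamma'$. Player $i$'s actions in these two games are her reply to $\beta_\Phi$ at some point of $Q$, so they form an element of $B_i(\Phi)$. Hence $(v_\Gamma,v_{\Gamma'})\in B(\Phi)\subseteq\Phi$.

By (1) and monotonicity, $S_k=B^k(S_0)$ and $B(M)\subseteq M$. Moreover,
$$S_{k+1}\subseteq B^k(M)\subseteq S_k .$$
So the sets $B^k(M)$ decrease to $S_\infty$, and $S_\infty=B(S_\infty)$.

*Step 3: restriction to two games.* Let $U=\{\Gamma,\Gamma'\}$. A pair of actions lies in $M_i|_U$ exactly if, at some point of $Q$, they are $i$'s unique best replies to $\mu_\Gamma$ and $\mu_{\Gamma'}$. Indeed, this condition is open, so by Step 1 we may also require unique best replies in all other games. One linear program, maximizing the slack of the strict inequalities, tests the condition. Thus $M|_U=\prod_i M_i|_U$ is computable in polynomial time.

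By Lemma 8, $B^k(M)|_U=B^k(M|_U)$. Each application of $B$ on $U$ takes polynomially many linear programs. The sequence decreases, so it reaches its limit $S_\infty|_U$ within $|A^\Gamma||A^{\Gamma'}|$ steps. The SI problems are decided by inspecting these limits for all pairs of games. ∎

### A.3 Proof of Theorem 3

We reduce from the complement of graph 3-colorability. An OC *forbids* a list of action pairs if it says that neither player uses a pair on the list.

A *successor game* is a symmetric two-player game with a special action $*$ and an injective partial map $\mathrm{next}$ on actions, whose image omits $*$. Playing $a$ against $b$ pays $1$ if $a=*$, pays $2$ if $a=\mathrm{next}(b)$, and pays $0$ otherwise. An action $a\ne*$ is the unique best reply exactly if $a=\mathrm{next}(b)$ for some $b$ of probability above $1/2$. Two distinct actions with identical payoffs on a set both pay $0$ there and lose to $*$. So these games are tie-free.

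Each vertex gets a successor game with actions $0,1,2,3,*,\dagger,\ddagger$. The map $\mathrm{next}$ fixes $0,1,2,3$ and sends $*\mapsto\dagger\mapsto\ddagger$. Best replies cycle through $*,\dagger,\ddagger$, so the pure equilibria are $(c,c)$ for $c\in\{0,1,2,3\}$. For each edge, forbid $(1,1)$, $(2,2)$ and $(3,3)$. This OC is self-enforcing, because two events of probability above $1/2$ intersect.

In each part, $\Gamma$ is a further game with payoffs in $[0,2]$ and a marked action. We add a bonus of $10$ for a player whose opponent uses the marked action. The game $\Gamma'$ has a single outcome, worth $5$ to both players. Thus $v_{\Gamma'}$ Pareto-dominates $v_\Gamma$ exactly if nobody uses the marked action. It remains to make that action occur in the relevant set exactly when the graph is 3-colorable.

*Part 1.* Let $\Gamma$ be the diagonal game with actions *on* (marked) and *off*, and diagonal payoffs $1$. Between $\Gamma$ and each vertex game, forbid $(\mathit{on},0)$. This is self-enforcing for the same reason as the edge OCs.

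Under Assumption 3, each satisfying assignment consists of strict equilibria, so it is the profile of replies to the belief concentrated on it. Hence $S_\infty=S_0$. The action *on* occurs exactly if the graph is 3-colorable. Playing *off* in $\Gamma$ and $0$ at every vertex is always possible.

*Part 2.* Let $\Gamma$ be the successor game on $x_0,\dots,x_k,*$ with $\mathrm{next}(x_j)=x_{j+1}$ for $j<k$. Mark $x_k$. Between $\Gamma$ and each vertex game, forbid $(x_0,c)$ for all $c\notin\{1,2,3\}$. This is self-enforcing, since $x_0$ is never a best reply.

The action $x_0$ occurs in $S_0$ exactly if the graph is 3-colorable. Since $S_{j+1}=B(S_j)$, Lemma 8 shows that $x_{j+1}$ occurs in $S_{j+1}$ exactly if $x_j$ occurs in $S_j$. Playing $*$ in $\Gamma$ and $0$ at every vertex gives an element of $S_\infty$.

*Part 3.* Let $\Gamma$ be symmetric, with actions $x_j,y_j$ for $1\le j\le s+1$. Mark $x_1$. Call $\{x_j,y_j\}$ class $j$, and choose rationals with
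$$\frac1{s+1}<\lambda<\lambda+\varepsilon<\frac1s .$$
The action $y_j$ pays $1$ against class $j$ and $0$ otherwise. The action $x_j$ pays $\lambda+\varepsilon$ against class $j$ and $\lambda$ otherwise.

If a belief involves at most $s$ classes, some $y_l$ earns at least $1/s$, so no $x_j$ is a best reply. Two distinct actions can have identical payoffs on a set only if they are $x_j,x_l$ or $y_j,y_l$ and the set avoids both classes. They are then not best replies, so $\Gamma$ is tie-free.

Between $\Gamma$ and each vertex game, forbid $(x_j,c)$ for all $j$ and all $c\notin\{1,2,3\}$. By the preceding paragraph, this is $s$-self-enforcing. If the graph is not 3-colorable, $x_1$ does not occur in $S_0$.

Otherwise, let $T\subseteq S_0$ consist of the assignments in which both players follow one fixed proper coloring and use arbitrary $x$-actions. Each $x_j$ is the unique best reply to a nearly uniform belief on the $x$-actions that slightly favors $x_j$. So $T\subseteq B(T)$, which gives $T\subseteq S_\infty$. In either case, playing $y_1$ in $\Gamma$ and $0$ at every vertex gives an element of $S_\infty$. ∎

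### A.4 Proof of Theorem 4

By A.2, $S_\infty=\prod_iP_i$ with $P_i=B_i(S_\infty)$. Let $(\gamma_i)$ be an equilibrium plan on $U$. Let $K_i\subseteq\Delta(P_i)$ be the nonempty polytope of distributions that restrict to $\gamma_i$.

For $\kappa\in\prod_iK_i$, let $\beta$ be the corresponding product distribution on $S_\infty$. Let $F_i(\kappa)$ consist of the elements of $K_i$ supported on policies that prescribe a best reply to $\beta$, not necessarily unique, in every game. The correspondence $F=\prod_iF_i$ has convex values and a closed graph.

To show $F_i(\kappa)\ne\emptyset$, it suffices to extend each $\tau$ in the support of $\gamma_i$ to such a policy in $P_i$. Since $(\gamma_i)$ is an equilibrium plan, $\tau$ prescribes best replies to $\beta$ on $U$. Since $P_i=B_i(S_\infty)$, it also prescribes the unique best replies on $U$ to some $\beta'\in\Delta(S_\infty)$. So for $0<\varepsilon<1$, it prescribes the unique best replies on $U$ to
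$$(1-\varepsilon)\beta+\varepsilon\beta' .$$
By Lemma 7, some belief on $S_\infty$ within distance $\varepsilon$ of this mixture has a reply $\sigma^\varepsilon\in P_i$ that extends $\tau$. As $P_i$ is finite, one policy $\sigma$ equals $\sigma^\varepsilon$ along a sequence $\varepsilon\to0$. By continuity, $\sigma$ prescribes best replies to $\beta$ in every game.

Kakutani's theorem now gives a fixed point of $F$, which is the required extension.

For the final claims, take $U=\{\Gamma\}$ or $U=\{\Gamma'\}$. The extension yields a distribution on $S_\infty$ that induces Nash equilibria in both games. Take expectations in the inequalities $u'_i(v_{\Gamma'})\ge u_i(v_\Gamma)$. ∎

### A.5 Best replies as weighted medians

**Lemma 9.** *Let the games be tie-free and reversible, and the assumptions $s$-self-enforcing. For a dense set of probability vectors $w=(w_1,\dots,w_s)$, the formula*
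$$g(x_1,\dots,x_s)=\rho^{-1}\Big(\text{the profile of best replies to }\textstyle\sum_jw_j\delta_{x_j}\Big)$$
*defines an operation on every outcome set. These operations satisfy $g(x,\dots,x)=x$ and preserve all assumptions.*

*Moreover, each game has a function $d$ with $d(x,x)=0$ and $d(z,x)>0$ for $z\neq x$, such that $g(x_1,\dots,x_s)$ is the unique minimizer of $z\mapsto\sum_jw_j\,d(z,x_j)$.*

*Proof.* Apply Lemma 7 to the map $w\mapsto\sum_jw_j\delta_{x_j}$, for each game, player and tuple of outcomes. For a dense set of $w$, all best replies in the formula are unique. Clearly $g(x,\dots,x)=x$.

Take $s$ pairs from an assumption $\Phi$. The replies to their $w$-mixture form a pair in $\Phi$. The map $\rho\times\rho$ sends $\Phi$ injectively into itself, so its inverse also preserves $\Phi$. Hence $g$ preserves $\Phi$.

Finally, put
$$d(z,x)=\sum_i\big[u_i(\rho_i(x),x_{-i})-u_i(\rho_i(z),x_{-i})\big].$$
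This is positive for $z\ne x$, because $\rho(z)\ne\rho(x)$ and best replies to $x$ are unique. As $z$ varies, $\rho(z)$ runs through all outcomes. Minimizing $\sum_jw_jd(z,x_j)$ therefore means making each $\rho_i(z)$ a best reply to the mixture. ∎

### A.6 Proof of Theorem 5

*Part 1.* Call a set with a ternary operation *affine* if it has at least two elements and carries an abelian group structure in which the operation is $\alpha_1x_1+\alpha_2x_2+\alpha_3x_3$, for endomorphisms $\alpha_j$. We use the following form of the bounded width theorem.

> **Theorem** ([3]; [2] for the level of consistency). Let $A$ be a finite set with a ternary operation $g$ satisfying $g(x,x,x)=x$. Suppose no quotient of a subalgebra of a finite power of $(A,g)$ is affine. Then every path-consistent network on $A$ whose relations are preserved by $g$ has a satisfying assignment.

Take $g$ from Lemma 9 with $s=3$ and all $w_j<1/2$. Let $A=\prod_\Gamma A^\Gamma$. Summing $d$ over coordinates shows that the last statement of Lemma 9 holds on every finite power of $A$.

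Suppose a subalgebra $C$ of such a power has an affine quotient, with classes written $[x]$. Among all $z,x\in C$ with $[z]\neq[x]$, choose a pair minimizing $d(z,x)$.

For $J\subseteq\{1,2,3\}$, let $y_J\in C$ be the value of $g$ with $x$ in the positions $J$ and $z$ elsewhere. Write $w(J)=\sum_{j\in J}w_j$. For $t=w(J)$, the element $y_J$ is the unique minimizer of
$$h_t(y)=t\,d(y,x)+(1-t)\,d(y,z).$$
We make two observations.

(i) *If $y_J\ne z$, then $[y_J]=[x]$.* Indeed,
$$t\,d(y_J,x)\le h_t(y_J)<h_t(z)=t\,d(z,x).$$
So $d(y_J,x)<d(z,x)$, and the choice of $(z,x)$ gives the claim.

(ii) *If $y_J\ne z$ and $w(J')\ge w(J)$, then $y_{J'}\ne z$.* The values of $t$ for which $z$ uniquely minimizes $h_t$ are defined by linear inequalities and include $0$. So they form an initial interval of $[0,1]$.

Let $e=[x]-[z]\ne0$. Since $g(x,x,x)=x$ holds identically, the $\alpha_j$ sum to the identity. Thus
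$$[y_J]-[z]=\sum_{j\in J}\alpha_je .$$
Some $\alpha_je$ is nonzero, so $y_{\{j\}}\ne z$. The complement $J'$ of $\{j\}$ has larger weight, so $y_{J'}\neq z$ by (ii). By (i), $\alpha_je=e$ and $\sum_{l\in J'}\alpha_le=e$. Adding these gives $e=2e$, a contradiction. So the cited theorem applies to $(A,g)$.

Now add $\{(a,b)\}$ to the assumptions. This OC is preserved by $g$. If the rules derive an empty OC, then $(a,b)$ does not occur in $S_0$. Otherwise they yield a path-consistent network preserved by $g$. Give each variable $\Gamma$ the domain $A$, and let its constraints refer only to the $\Gamma$-coordinate. The cited theorem supplies a satisfying assignment. Its relevant coordinates form an element of $S_0$ containing $(a,b)$. Testing all pairs takes polynomial time.

*Part 2.* A satisfying assignment that violates the improvement is a certificate, so the problem is in co-NP.

For hardness, modify Part 1 of A.3. Drop Assumption 3, and let each vertex game be the diagonal game on $\{0,1,2,3\}$ with all diagonal payoffs $1$. Keep the forbidden pairs. All games are tie-free and reversible, and the assumptions are satisfiable. The action *on* occurs in $S_0$ exactly if the graph is 3-colorable.

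Consider a belief on at most two elements of one of these OCs. If one element is more likely, the reply copies the opponent's actions in that element. If two elements are equally likely, a reply exists only if they agree on the opponent's actions, which are again copied. So no reply is forbidden, and the OCs are 2-self-enforcing. ∎

### A.7 Proof of Theorem 6

*Completeness.* A 4-ary operation is a *near-unanimity* operation if it returns $x$ whenever at least three arguments equal $x$. We use the following result.

> **Theorem** ([4, Theorem 17], with $k=2$). If a path-consistent network is preserved by 4-ary near-unanimity operations on its domains, then every allowed pair extends to a satisfying assignment.

By convexity, $p$-robustness need only be checked at the distributions $p\delta_a+(1-p)\delta_b$. This gives finitely many strict inequalities, so our games are $p$-robust for some $p<3/4$.

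Take $g$ from Lemma 9 with $s=4$ and all $w_j<1-p$. If three arguments equal $x$, the mixture gives $x$ probability above $p$. The best replies are then $\rho(x)$, so $g$ returns $x$. Thus $g$ is a near-unanimity operation that preserves all derivable OCs.

If an empty OC is derivable, then composition gives one between any two games, and completeness is immediate. Otherwise, apply the cited theorem to the smallest derivable OCs.

*Optimality.* Take four symmetric diagonal games. The games $X,Y$ have actions $0,1$ with diagonal payoffs $1,3$. The games $Z,W$ have actions $0,1,2$ with diagonal payoffs $1,2,2$. All are $p$-robust for every $p>3/4$. Five OCs each forbid one pair of actions:
$$(X{=}0,Z{=}2),\quad(X{=}0,W{=}2),\quad(Y{=}0,Z{=}1),\quad(Y{=}0,W{=}1),\quad(Z{=}0,W{=}0).$$

In $X$ and $Y$, action $0$ is the unique best reply only if the opponent plays it with probability above $3/4$. In $Z$ and $W$, let $\nu$ be the distribution of the opponent's action.

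- Action $2$ requires $2\nu_2>\nu_0$ and $\nu_2>\nu_1$, hence $\nu_2>1/4$. Action $1$ is symmetric.
- Action $0$ requires $\nu_0>2\nu_1$ and $\nu_0>2\nu_2$, hence $\nu_0>1/2$.

For each forbidden pair, the two required probabilities sum to more than $1$. This is impossible for a belief on the OC, so all five OCs are self-enforcing.

A single player's permitted policies for $(X,Y,Z,W)$ are
$$(1,1,z,w),\qquad(0,1,z,w)\text{ with }z,w\in\{0,1\},\qquad(1,0,z,w)\text{ with }z,w\in\{0,2\},$$
always with $(z,w)\neq(0,0)$. In particular, nobody plays $0$ in both $X$ and $Y$.

Every other unforbidden pair of actions occurs in one of these policies. The exceptional pair $(X{=}0,Y{=}0)$ extends to $Z$ by $0$, and separately to $W$ by $0$. So the unforbidden pairs, together with the identity relations, form a path-consistent network. Its product over the two players is a path-consistent network contained in the assumptions. Hence every derivable OC between $X$ and $Y$ allows both players to play $0$ in both games.

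Now add bonuses. In $X$, a player receives $20$ if the opponent plays $0$. In $Y$, she receives $10$ if the opponent plays $0$ and $30$ otherwise. She is strictly better off in $Y$ unless the opponent plays $0$ in both games, in which case she is strictly worse off. So $Y$ is a strict SPI on $X$, and the rules cannot derive it. ∎

*Remark.* The single-player constraint structure above is max-closed under the numerical orders, since each relation omits one pair whose first entry is $0$. It is therefore a counterexample to the completeness claim of [14, Theorem 4]. The polynomial-time conclusion there still follows by fixing a pair of outcomes, which preserves max-closedness, and testing satisfiability.
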